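\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\LSE}{LSE}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\softmax}{softmax}

\title{Exact Circuit Complexity of Visual Autoregressive Models\\ and a Separation from Next-Token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Visual AutoRegressive (VAR) model draws an image scale by scale, sampling all tokens of a scale in parallel. Ke, Li, Liang, Shi and Song placed VAR models with constantly many scales in $\TC^0$. Their bound does not reach the logarithmic number of scales that the model uses, and it yields no explicit task that the model provably fails. We address both points for models with exact real arithmetic, softmax attention, smooth activations and polylogarithmic norms. Such models with $K$ scales and depth $L$ have exactly the power of polynomial-size AND/OR circuits of depth $O(KL)$. With the doubling schedule and constant depth, they decide exactly non-uniform $\AC^1$ at ordinary sampling temperatures, and exactly $\TC^1$ at inverse polynomial temperature. We then separate next-scale from next-token prediction, with no complexity assumption. There is an explicit distribution on $n$-pixel images that a one-block next-token model generates almost exactly. A VAR model with a geometric schedule, a fixed codebook size and ordinary temperature needs depth $\Theta(\log n/\log\log n)$ to generate it, even up to a small constant error per pixel.
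\end{abstract}

\section{Introduction}

Autoregressive Transformers are now among the main tools of visual generation. The classical approach predicts image tokens one at a time. The Visual AutoRegressive (VAR) model \cite{tjy+24} instead predicts whole token maps of geometrically growing resolution, so an image with $n$ tokens takes only $O(\log n)$ steps. Its samples are of high quality, but they show structural inconsistencies that persist as the model grows \cite{lbko26}.

Ke, Li, Liang, Shi and Song \cite{kll+25} began the study of this model through circuit complexity, and proved that it can be simulated in uniform $\TC^0$. Their theorem concerns a deterministic pass through $O(1)$ scales. It leaves out the growing number of scales and the sampling step between them. Moreover, no explicit superpolynomial lower bounds are known for $\TC^0$, so the theorem does not identify an image distribution that VAR cannot produce. This leads to the following question:
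\begin{center}
{\it What exactly can next-scale prediction compute, and is it provably weaker than next-token prediction on some images?}
\end{center}

We answer this question for \emph{tame} models (Definition~\ref{def:tame}). These have polynomial size, activations such as GELU, and polylogarithmic depth and norms. Their arithmetic is exact, their position embeddings are arbitrary, and their attention may be sharp or spread over all tokens.

Exact averaging seems to require threshold gates for two reasons. First, each block can amplify errors by a polylogarithmic factor, so the early averages of a deep network are needed to high precision. We avoid this cost by pipelining: later layers start work on coarse values while earlier layers are still refining them. Second, sampling many tokens requires their probabilities to be correct to within $1/\poly(n)$, and $\AC^0$ cannot compute averages this accurately. We sample the tokens without computing their probabilities.

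Our contributions are the following:
\begin{itemize}
\item We show that a tame VAR model with $K$ scales, depth $L$ and temperature at least $1/\polylog(n)$ can be sampled by polynomial-size AND/OR circuits of depth $O(KL)$ (Theorem~\ref{thm:sample}).
\item We prove the converse. In particular, constant-depth models with the doubling schedule decide exactly $\AC^1$. Allowing temperature $1/\poly(n)$ changes the class to exactly $\TC^1$ (Theorem~\ref{thm:main}).
\item We give an explicit image distribution that next-token prediction generates with one block, while next-scale prediction needs depth $\Theta(\log n/\log\log n)$ (Theorem~\ref{thm:sep}). One block also suffices for parallel decoding at constant resolution, in $o(\log n)$ steps. So the limitation is due to the pyramid of scales, and not to parallel decoding alone.
\end{itemize}

{\bf Roadmap.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:model} defines the model. Section~\ref{sec:complexity} determines its circuit complexity. Section~\ref{sec:sep} proves the separation. Section~\ref{sec:conclusion} concludes.

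\section{Related Work}\label{sec:related}

\subsection{Circuit Complexity and Transformers}
Constant-depth Transformers lie in $\TC^0$ at logarithmic or polynomial precision \cite{ms23,chi24}, and in $\AC^0$ at constant precision \cite{llzm24}. Padding makes these bounds exact \cite{lk25}. Padding and looping give $\TC^i$ at growing precision and $\AC^i$ at constant precision \cite{ms25,smcs26}. Parallel samplers whose predictors are assumed to be shallow circuits are studied in \cite{jhc25}.

The $\AC$ upper bounds above depend on rounding after every operation, or on an assumption about the predictor. Ours hold for the exact softmax, at every polylogarithmic depth, and for the sampled distribution. That bounded weights limit the sensitivity of a Transformer goes back to Hahn \cite{hah20}. The unconditional bounds of Chen, Peng and Wu \cite{cpw24} need no bound on the weights, but concern a forward pass with a token-wise causal mask.

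\subsection{Counting and Sampling in Small Depth}
Constant-depth circuits can count approximately \cite{sto83,ab84}. Cheng and Wang \cite{cw24} combined approximate counting with a Richardson-type iteration for matrix powers to place $\mathsf{BPL}$ in uniform $\AC^1$. This is the closest precedent for Theorem~\ref{thm:pipe}, which treats nonlinear networks. Producing leading digits first is the idea of on-line arithmetic \cite{te77}. Our sampler borrows from Bernoulli factories for analytic functions \cite{np05} and Bernoulli races \cite{dhkn17}. Lovett and Viola \cite{lv11} proved that shallow circuits cannot sample good codes. The noise argument in Lemma~\ref{lem:collapse} is theirs. We add the reduction from VAR, whose total depth is beyond the range of that argument.

\subsection{Visual Generation Models}
Besides \cite{kll+25}, theoretical work on VAR covers its running time \cite{kll+25b} and universal approximation without quantitative bounds on the weights \cite{cll+25}. Li, Baumann, Krause and Ommer \cite{lbko26} trace artifacts of trained models to independent sampling within a scale. They give an example for one fixed tokenization. Our lower bound holds for every codebook and every bounded decoder. To our knowledge, it is the first unconditional separation of the two paradigms with this property.

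\section{Preliminary}\label{sec:pre}
Section~\ref{sec:notation} fixes notation, Section~\ref{sec:classes} recalls the circuit classes, and Section~\ref{sec:tools} states the tools for our proofs.

\subsection{Basic Notations}\label{sec:notation}
We write $\log$ for the binary logarithm and $\LSE(u_1,\dots,u_M):=\ln\sum_j e^{u_j}$. The parameter $n$ is always sufficiently large. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. A \emph{short} number is a signed binary fixed-point number with $\polylog(n)$ bits. Hidden constants may depend on the exponents in the $\poly(n)$ and $\polylog(n)$ bounds of a hypothesis, and on quantities declared constant, but on nothing else.

\subsection{Key Concepts in Circuit Complexity}\label{sec:classes}
A \emph{circuit} has NOT gates and AND and OR gates of unbounded fan-in. A \emph{threshold circuit} also has MAJORITY gates. A \emph{randomized} circuit has uniform random bits as additional inputs. Let $\AC[D]$ and $\TC[D]$ be the classes of languages with polynomial-size circuits, respectively threshold circuits, of depth $O(D)$. Thus $\AC^i=\AC[\log^i n]$ and $\TC^i=\TC[\log^i n]$. All classes are non-uniform. An operation is \emph{elementary} if it has circuits of size $\poly(n)$ and constant depth.

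\subsection{Basic Tools}\label{sec:tools}

\begin{definition}[Analytic function]\label{def:analytic}
Let $\Gamma\ge2$, and let $I\subseteq[-\Gamma,\Gamma]$ be an interval with short endpoints. A function $\varphi:I\to\R$ is $\Gamma$-analytic if it extends holomorphically to the complex $1/\Gamma$-neighborhood of $I$, with $|\varphi|\le\Gamma$ there.
\end{definition}

By Cauchy's estimates, the Taylor coefficients of $\varphi$ at $c\in I$ satisfy $|a_k(c)|\le\Gamma^{k+1}$, and $\varphi$ is $2\Gamma^2$-Lipschitz within distance $1/(2\Gamma)$ of $I$. We fix a \emph{grid} of $O(\Gamma^2)$ short points in $I$ such that each point of $I$ is within $1/(16\Gamma)$ of the grid.

\begin{lemma}[Elementary operations]\label{lem:elem}
The following operations are elementary.
\begin{itemize}
\item Part 1. Adding or multiplying $\polylog(n)$ short numbers, and dividing, rounding or comparing short numbers.
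\item Part 2. Selecting an indexed entry, the first marked entry, or the largest entry from a list of $\poly(n)$ short numbers.
\item Part 3. Evaluating a $\Gamma$-analytic function to $\polylog(n)$ bits at a short point within $1/(4\Gamma)$ of $I$, for $\Gamma\le\polylog(n)$.
\end{itemize}
\end{lemma}
\begin{proof}
The operations of Part 1 are in $\TC^0\subseteq\mathsf{NC}^1$ \cite{hab02}. On $\polylog(n)$ bits they have fan-in two circuits of depth $O(\log\log n)$. Cut such a circuit into $O(1)$ slices of depth at most $\log\log n$. Each output of a slice depends on at most $\log n$ bits, so it has a polynomial-size DNF. Part 2 uses multiplexers and all pairwise comparisons. For Part 3, look up the Taylor coefficients at the nearest grid point and sum the truncated series.
\end{proof}

The next lemma is a form of the approximate counting in \cite{cw24}. We derive it from the classical fact that counting ones to any constant relative error is elementary \cite{sto83,ab84}.

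\begin{lemma}[Approximate summation]\label{lem:sum}
Let $\log n\le B\le\polylog(n)$, $1\le r\le\polylog(n)$ and $M\le\poly(n)$. Given short numbers $a_1,\dots,a_M$, a circuit of size $\poly(n)$ and depth $O(r)$ computes $\sum_j a_j$ with error at most $B^{-r}\sum_j|a_j|$.
\end{lemma}
\begin{proof}
Treat each sign and each bit position separately. It then suffices to estimate the number $w$ of ones among $M$ bits with relative error $\delta:=B^{-r}$. We may assume $w\ge1$. A $(\log n)$-ary tree of adders counts $Q\le\poly(n)$ bits exactly in depth $O(1+\log Q/\log\log n)$. This settles the case $\delta<1/M$.

Otherwise, first compute an integer $w'\in[w/2,2w]$. We build one circuit for each value of $w'$ and select among them. Put $T:=\lceil160/\delta^2\rceil$ and $Q:=40T^2$. Keep each input independently with probability $p:=\min(1,T/w')$, and wire it into a random one of $Q$ OR gates. By Chebyshev's inequality, the number of kept ones is within $\delta pw/2$ of $pw$ with probability at least $0.95$. Two of them share a gate with probability at most $(2T)^2/(2Q)=0.05$. Count the OR gates that fire and divide by $p$. This takes depth $O(r)$, and with probability at least $0.9$ the estimate is \emph{good}, meaning within $\delta w$ of $w$.

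By a Chernoff bound and a union bound, we can fix $O(M)$ wirings so that at least $4/5$ of the estimates are good on every input with $w'\in[w/2,2w]$. Take an elementary test that accepts sets of density at least $2/5$ and rejects sets of density at most $1/5$. Output the first estimate $y$ for which the estimates $\le y$ and the estimates $\ge y$ both pass. The median qualifies. Any $y$ that qualifies lies between two good estimates, and so is good.
\end{proof}

\begin{lemma}[Noise on the cube, \cite{bop97} and Chapters 2, 4 and 9 of \cite{od14}]\label{lem:noise}
Let $r$ be a uniform bit string, and obtain $r'$ by flipping each bit independently with probability $\epsilon\le1/2$.
\begin{itemize}
\item Part 1. Every set $A$ satisfies $\Pr[r\in A]^2\le\Pr[r,r'\in A]\le\Pr[r\in A]^{1+\epsilon}$.
\item Part 2. If a Boolean function $f$ has a circuit of size $S\ge2$ and depth $D$, then $\Pr[f(r)\ne f(r')]\le\epsilon(C\log S)^{D}$, where $C$ is an absolute constant.
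\end{itemize}
\end{lemma}

\section{Model Formulation}\label{sec:model}
We keep the three phases of \cite{kll+25}, and restore from \cite{tjy+24} the position embeddings, the nonlinear MLP and the sampling step. Section~\ref{sec:layers} defines the layers. Sections~\ref{sec:phase1} and~\ref{sec:phase23} assemble them into a model.

\subsection{Definitions}\label{sec:layers}

\begin{definition}[Bounded network]\label{def:network}
A network is a sequence of real arrays. The first is the input. Each later one is obtained from earlier ones by one of these layers:
\begin{itemize}
\item An affine map. This covers up-interpolation, convolution and residual addition.
\item An entrywise activation, which is GELU, SiLU or $\tanh$.
\item Normalization of groups of entries by $\LN(h):=(h-\mu)/\sqrt{\sigma^2+\varepsilon}$, where $\mu$ and $\sigma^2$ are the mean and variance of the group.
\item Attention heads $i\mapsto\sum_j\softmax_j(\langle q_i,k_j\rangle)\,v_j$, where $j$ ranges over a fixed set of positions \emph{visible} from $i$.
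\end{itemize}
For $\Lambda\ge2$, the network is $\Lambda$-bounded if the following are at most $\Lambda$ in absolute value: the $\ell_1$ norms of the rows and the biases of all affine maps, the dimension of each head, $\varepsilon$, $1/\varepsilon$, and all entries and attention scores on all admissible inputs.
\end{definition}

\subsection{Phase 1: VAR Transformer}\label{sec:phase1}

\begin{definition}[VAR Transformer]\label{def:var}
Fix a schedule $(n_1,\dots,n_K)$, a codebook of $V\ge2$ vectors, and a temperature $\tau>0$. Scale $k$ has $n_k$ positions. An optional binary prompt forms scale $0$. A position in scale $k$ sees all positions in scales $0,\dots,k$.

The input at a position is its position embedding plus a second term. In scale $0$, this term embeds the prompt bit. In scale $k\ge1$, it is a fixed linear function, the up-interpolation, of the codebook vectors of the tokens in scales $1,\dots,k-1$. The model applies blocks of the form
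\[
h\leftarrow h+\mathsf{Attn}(\LN(h)),\qquad h\leftarrow h+\mathsf{MLP}(\LN(h)),
\]
with multi-head attention and a one-hidden-layer MLP. All positions share the weights. The logits $s\in\R^V$ are an affine function of the final $\LN(h)$. For $k=1,\dots,K$ in turn, the tokens of scale $k$ are drawn independently, each from its own $\softmax(s/\tau)$.
\end{definition}

\subsection{Phases 2 and 3: Reconstruction and Decoding}\label{sec:phase23}
We treat feature map reconstruction and the VQ-VAE decoder as one network, the \emph{decoder}. It maps the codebook vectors of all tokens to a real vector $Y$, the image.

\begin{definition}[Tame VAR model]\label{def:tame}
A VAR model has depth $L$ if it has at most $L$ blocks and at most $L$ decoder layers. Its size is $V$ plus the number of entries in all its arrays. It is $\Lambda$-bounded if both networks are $\Lambda$-bounded over all prompts and token sequences. A family of models is \emph{tame} if it has size $\poly(n)$ and $L,\Lambda\le\polylog(n)$. It \emph{decides} a language if, on every prompt $x\in\{0,1\}^n$, a designated token gives the correct answer with probability at least $2/3$.
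\end{definition}

\begin{remark}[Bounded weights suffice]\label{rem:auto}
Suppose that the widths, the number of blocks, all entries of weights and embeddings, the row norms of the up-interpolation, $\varepsilon$ and $1/\varepsilon$ are bounded by $W\ge2$. Then the VAR Transformer is $W^{O(1)}$-bounded, since every sublayer reads a normalized vector with entries at most $\sqrt W$.
\end{remark}

The \emph{doubling schedule} is $n_k=4^{k-1}$. The schedule $(1,\dots,1)$ gives a causal Transformer, which is next-token prediction.

\section{Complexity of VAR Models}\label{sec:complexity}
Section~\ref{sec:soft} reduces all layers to three kinds of real gates. Section~\ref{sec:pipe} evaluates these gates at constant depth per level. Sections~\ref{sec:pools} and~\ref{sec:tokens} handle sampling. Section~\ref{sec:converse} gives the converse simulation, and Section~\ref{sec:main} states the characterization.

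\subsection{Computing Layers with Soft Circuits}\label{sec:soft}

\begin{definition}[Soft circuit]
The inputs of a soft circuit are symbols from an alphabet of size $\poly(n)$. A leaf is an arbitrary real function of one input symbol. Every other gate has the form $u+v$, $\varphi(u)$ or $\LSE(u_1,\dots,u_M)$. The circuit is $\Gamma$-bounded if all gate values lie in $[-\Gamma,\Gamma]$, and each $\varphi$ is $\Gamma$-analytic on an interval containing all values of its argument. It is tame if it has size $\poly(n)$ and both $\Gamma$ and its depth are at most $\polylog(n)$.
\end{definition}

The \emph{level} of a gate is the length of the longest path to it from a leaf.

\begin{lemma}[Networks are soft circuits]\label{lem:soft}
In a tame VAR model of depth $L$, the logits of each scale are computed from the prompt and the earlier tokens by a tame soft circuit of depth $O(L)$. The same holds for the image as a function of all tokens.
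\end{lemma}
\begin{proof}
Codebook entries and constants are leaves. Scalar multiples, squares, the activations, and $(u+\varepsilon)^{-1/2}$ for $u\ge0$ are $\polylog(n)$-analytic on the relevant intervals. Products come from $2uv=(u+v)^2-u^2-v^2$.

If $|v_j|\le R$, put $u_j:=\ln(2+v_j/R)$. Then
\[
\sum_j\softmax(s)_j\,v_j=R\Big(\exp\big(\LSE_j(s_j+u_j)-\LSE_j(s_j)\big)-2\Big).
\]
Here $\ln$ is applied on $[1,3]$ and $\exp$ on $[0,2]$. For a row $w\in\R^M$ of an affine map, write $w=w^+-w^-$ with $w_j^\pm:=\max(\pm w_j,0)+1/M$. The sum $\sum_jw_j^\pm v_j$ is $\|w^\pm\|_1\le\Lambda+1$ times a softmax average, with constant scores $\ln w_j^\pm\in[-\ln M,\ln(\Lambda+1)]$. Each layer is a composition of $O(1)$ of these operations.
\end{proof}

\subsection{Computing a Forward Pass}\label{sec:pipe}
The large terms of a sum must be added accurately, which is slow, but they are known early. The corrections that arrive late are small, so a rough sum of them suffices.

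\begin{theorem}[Pipelined evaluation]\label{thm:pipe}
Consider a tame soft circuit of depth $D$, and an integer $1\le t\le\polylog(n)$. A circuit of size $\poly(n)$ and depth $O(D+t)$ computes all its gates with error at most $(\log n)^{-t}$.
\end{theorem}
\begin{proof}
Let $B$ be the least power of two that is at least $\max\{4\Gamma^2,\,64(t+D+1),\,\log n\}$. For each gate $g$ of level $l$ and each $1\le s\le t+D-l$, we compute a short number $g^{(s)}$ such that
\begin{equation}\label{eq:inv}
|g^{(s)}-g|\le B^{-s},\qquad g^{(s)}\text{ is available at depth at most }\kappa(2l+s).
\end{equation}
Here $\kappa$ is a large constant. The last step in computing $g^{(s)}$ rounds to a fixed number of bits, with error at most $B^{-s}/2$. We argue by induction on $l$. Leaves are table lookups.

If $g=u+v$ or $g=\varphi(u)$, apply the gate to the approximations of order $s+1$. The error is at most $2\Gamma^2B^{-s-1}+B^{-s}/2\le B^{-s}$. By Lemma~\ref{lem:elem}, the depth is at most $\kappa(2l-2+s+1)+\kappa$.

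Now let $g=\LSE(u_1,\dots,u_M)$. Put
\[
m:=\max_ju_j^{(1)},\qquad w_j:=e^{u_j-m},\qquad W:=\sum_jw_j\in[1/2,2M],
\]
so that $g=m+\ln W$. For $1\le i\le s+1$, let $w_j^{(i)}$ be $\exp(u_j^{(i)}-m)$ evaluated with error at most $B^{-i}/M$. This is elementary, since the exponent lies in $[-2\Gamma-1,1]$. Then $|w_j^{(i)}-w_j|\le2B^{-i}w_j+B^{-i}/M$. With $w_j^{(0)}:=0$, we obtain
\begin{equation}\label{eq:l1}
\sum_j|w_j^{(i)}-w_j|\le4B^{-i}W\qquad(0\le i\le s+1).
\end{equation}
Let $\Delta_i:=\sum_j(w_j^{(i)}-w_j^{(i-1)})$. By \eqref{eq:l1}, the absolute values of its terms sum to at most $8B^{1-i}W$. Apply Lemma~\ref{lem:sum} to $\Delta_i$ with $r_i:=s+2-i\ge1$. The error is at most $8B^{-s-1}W$. Let $\widehat W$ be the sum of these $s+1$ estimates. The $\Delta_i$ telescope, so
\[
|\widehat W-W|\le(8(s+1)+4)B^{-s-1}W\le B^{-s}W/4 .
\]
Hence $|\ln\widehat W-\ln W|\le B^{-s}/2$. We let $g^{(s)}$ be $m+\ln\widehat W$, rounded. The logarithm is elementary after scaling $\widehat W$ into $[1,2]$ by a power of two.

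It remains to check the depth. The terms of $\Delta_i$ use only approximations of order at most $i$, which are available at depth $\kappa(2l-2+i)$. Every path from them through $\Delta_i$ to $g^{(s)}$ has length $O(r_i)$, with a constant that does not depend on $\kappa$. For large $\kappa$, the total is at most
\[
\kappa(2l-2+i)+\kappa(s+2-i)=\kappa(2l+s).
\]
This proves \eqref{eq:inv}. Each gate uses $\polylog(n)$ subcircuits of polynomial size. Taking $s=t$ finishes the proof.
\end{proof}

\subsection{Computing Unbiased Estimates}\label{sec:pools}
For small $D$, depth $O(D)$ in Theorem~\ref{thm:pipe} does not give error $1/\poly(n)$. We therefore represent a number by a long list whose average is close to it. The average is never computed.

\begin{lemma}[Nearly unbiased evaluation]\label{lem:unbiased}
Let $\varphi$ be $\Gamma$-analytic on $I$, and let $\Gamma,R\le\polylog(n)$. There is an elementary operation that reads $\polylog(n)$ independent draws from any distribution on short numbers in $[-R,R]$, and outputs a short number $Z$ with $|Z|\le3\Gamma$. If the mean $\mu$ of the distribution is within $1/(16\Gamma)$ of $I$, then $|\E Z-\varphi(\mu)|$ is negligible.
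\end{lemma}
\begin{proof}
Put $\rho:=1/\Gamma$ and $q:=\lceil\log^2n\rceil$. Let $Y_0,\dots,Y_q$ be independent averages of $\Theta(R^2\Gamma^2\log^2n)$ draws each, the number of draws being a power of two. By Hoeffding's inequality, each is within $\rho/16$ of $\mu$ except with negligible probability. Let $c$ be the grid point nearest to $Y_0$. Let $X_i$ be $Y_i-c$ clipped to $[-\rho/2,\rho/2]$. Output
\[
Z:=\sum_{k=0}^qa_k(c)\,X_1\cdots X_k
\]
with negligible rounding error. The $k$-th term is at most $\Gamma2^{-k}$ in absolute value, so $|Z|\le3\Gamma$.

Condition on a value of $Y_0$ within $\rho/16$ of $\mu$. Then $|c-\mu|\le\rho/4$, so clipping occurs with negligible probability. The $X_i$ are therefore independent, with a common mean $\nu$ negligibly close to $\mu-c$. The expectation of $Z$ is $\sum_{k\le q}a_k(c)\nu^k$. This is within $\Gamma2^{-q}$ of $\varphi(c+\nu)$, which is negligibly close to $\varphi(\mu)$.
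\end{proof}

\begin{lemma}[Lists with accurate averages]\label{lem:pool}
Consider a tame soft circuit of depth $D\ge1$, and a constant $a\ge1$. A randomized circuit of size $\poly(n)$ and depth $O(D)$ outputs, for each gate $g$, a list of short numbers of absolute value $O(\Gamma)$. Its length is a power of two. Except with negligible probability, the average $\mu_g$ of every list satisfies $|\mu_g-g|\le n^{-a}$.
\end{lemma}
\begin{proof}
If $D\ge\log n/\log\log n$, use Theorem~\ref{thm:pipe} with $t=\lceil aD\rceil$ and lists of length one.

Otherwise $(3\Gamma^2)^D\le\poly(n)$. Choose $\eta=1/\poly(n)$ so that $\eta_l:=(3\Gamma^2)^l\eta$ satisfies $\eta_D\le n^{-a}$. By Theorem~\ref{thm:pipe} with $t=1$, we first compute integers $k_g$ with
\begin{equation}\label{eq:coarse}
|g-k_g\ln2|\le1/2\qquad\text{for all gates }g.
\end{equation}
We then build the lists level by level, keeping $|\mu_g-g|\le\eta_l$ at level $l$. The list of a leaf holds its rounded value.

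Fix the lists below level $l$, and assume they satisfy the invariant. A \emph{draw from $u$} is a uniformly random entry of the list of $u$, so it has mean exactly $\mu_u$. For a gate $g$ of level $l$, we produce in constant depth one entry of absolute value $O(\Gamma)$. Up to negligible error, its expectation will be the operation of $g$ applied to the averages of its arguments.

If $g=\varphi(u)$, apply Lemma~\ref{lem:unbiased} to draws from $u$. If $g=u+v$, apply it with the identity on $[-\Gamma,\Gamma]$ to sums of a draw from $u$ and a draw from $v$.

Let $g=\LSE(u_1,\dots,u_M)$. Put $x_j:=\mu_{u_j}-k_{u_j}\ln2$ and $p_j:=2^{k_{u_j}-k_g-2}$. By \eqref{eq:coarse} and the invariant,
\[
|x_j|\le1,\qquad\sum_jp_j\le e/4<1,\qquad
F:=4\sum_jp_je^{x_j}=\exp\big(\LSE_j(\mu_{u_j})-k_g\ln2\big)\in[1/2,2].
\]
The exponential is $4$-analytic on $[-1,1]$. So Lemma~\ref{lem:unbiased}, applied to shifted draws from $u_j$, gives $E_j$ with $|E_j|\le12$ and expectation negligibly close to $e^{x_j}$. Draw independent bits $\xi_j$ of mean $p_j$, each an AND of $O(\Gamma)$ random bits. With $m:=\lceil\log n\rceil$, set
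\[
X:=4\sum_j\xi_jE_j\quad\text{if }\sum_j\xi_j\le m,\qquad X:=0\quad\text{otherwise.}
\]
The second case has probability at most $1/m!$, which is negligible. Thus $|X|\le48m$, and $\E X$ is negligibly close to $F$.

Computing $X$ is elementary. Indeed, a count with relative error $1/(4m)$ decides whether the true count is at most $m$, and in that case determines it. We apply this, through Lemma~\ref{lem:sum}, to the $\xi_j$ and to each sign and bit position of the $\xi_jE_j$. Finally, apply Lemma~\ref{lem:unbiased} with $\ln$ on $[1/2,2]$ to independent copies of $X$, and add $k_g\ln2$. This gives the required entry.

The list of $g$ consists of $\Theta((\Gamma/\eta)^2\log^2n)$ such entries, made with independent randomness. By Hoeffding's inequality, except with negligible probability, $\mu_g$ is within $\eta$ of the operation of $g$ applied to the averages of its arguments. Each operation is $2\Gamma^2$-Lipschitz in the maximum norm. Hence $|\mu_g-g|\le2\Gamma^2\eta_{l-1}+\eta\le\eta_l$. Each level adds constant depth and polynomial size.
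\end{proof}

\subsection{Computing the Sampled Token Maps}\label{sec:tokens}

\begin{theorem}[Sampling a VAR model]\label{thm:sample}
Consider a tame VAR model of depth $L$, and a constant $a$.
\begin{itemize}
\item Part 1. Let $\tau\ge1/\polylog(n)$. Given the prompt and the tokens of the first $k$ scales, a randomized circuit of size $\poly(n)$ and depth $O(jL)$ samples the next $j$ scales with total variation error at most $n^{-a}$.
\item Part 2. For $\tau\ge1/\poly(n)$, the same holds with a randomized threshold circuit.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to sample one token in depth $O(L)$ with error $O(n^{-b})$, for an arbitrary constant $b\ge1$. We then use independent copies for the tokens of a scale, compose $j$ scales, and add the errors over the $\poly(n)$ tokens.

For Part 1, Lemma~\ref{lem:soft} makes the scaled logits $s_v/\tau$ gates of a tame soft circuit of depth $O(L)$. Compute integers $k_v$ as in \eqref{eq:coarse}. By Lemma~\ref{lem:pool}, compute lists whose averages $\mu_v$ are accurate to $n^{-b}$, and condition on them. Let $k^*:=\max_vk_v$, and let $V'\in[V,2V]$ be a power of two. One \emph{trial} runs as follows.
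\begin{enumerate}
\item Pick $v\in\{1,\dots,V'\}$ uniformly, and reject if $v>V$.
\item Continue with probability $2^{k_v-k^*}$, and reject otherwise.
\item Average $\Theta(\log^2n)$ independent estimates of $\frac12\exp(\mu_v-k_v\ln2)$ from Lemma~\ref{lem:unbiased}. Clip the result to $[0,1]$ and accept with that probability.
\end{enumerate}
The quantity estimated in step 3 lies in $[0.3,0.85]$, so clipping has a negligible effect. A trial thus accepts $v$ with probability $e^{\mu_v}2^{-k^*-1}/V'$, up to negligible relative error. It accepts some $v$ with probability at least $1/(7V)$. Run $V\lceil\log^2n\rceil$ trials in parallel and output the first accepted token. Its law is within $O(n^{-b})$ of $\softmax(s/\tau)$.

For Part 2, apply Lemma~\ref{lem:pool} to the unscaled logits with accuracy $\tau n^{-b}$. Threshold circuits average the lists in constant depth \cite{hab02}. This gives short numbers $y_v$ within $2n^{-b}$ of $s_v/\tau$. Replace steps 2 and 3 by accepting with probability $\exp(y_v-\max_uy_u)$, computed with negligible additive error. Exponents below $-\log^2n$ are given probability zero.
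\end{proof}

\subsection{Computing Circuits with VAR Models}\label{sec:converse}
Our constructions use GELU, $\varepsilon=1$, and the two tokens $\pm1$, with $+1$ meaning true. Up-interpolation is by nearest neighbor: each position in a scale $k\ge2$ has a \emph{parent} in scale $k-1$, and each position in scale $k-1$ is a parent. Position $i$ thus receives one bit $v_i^0$. This is the token of its parent, or its prompt bit in scale $0$, or $+1$ in scale $1$.

\begin{lemma}[Programming a VAR Transformer]\label{lem:program}
Let $L,H\le\polylog(n)$ and $\ell=O(\log n)$, and let there be $\poly(n)$ positions. Give each position $i$ an address $\alpha_i\in\{\pm1\}^\ell$. For $l\le L$ and $h\le H$, give it a query $\alpha_{i,l,h}$ that is the address of some position visible from $i$. Define
\[
v_i^l:=f_{i,l}\Big(\sum_{h=1}^H\max\{v_j^{l-1}: j\text{ is visible from }i,\ \alpha_j=\alpha_{i,l,h}\}\Big),
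\]
where each $f_{i,l}:\mathbb Z\to\{-1,0,1\}$ comes from a list of $O(1)$ functions. Assume $v_i^l\ne0$ for $l<L$. Then there is a tame model with $L$ blocks and $\tau=1$ in which, up to negligible error, position $i$ emits $v_i^L$ if $v_i^L\neq0$ and a fair bit otherwise.
\end{lemma}
\begin{proof}
If $f_{i,l}$ is the $p$-th function of the list, put $o_{i,l}:=(2H+1)p$. There is then a single function $f$ with $f(o_{i,l}+m)=f_{i,l}(m)$ for all $|m|\le H$.

The residual vector of position $i$ is $y_i/R$. The vector $y_i$ holds the address, the queries, the offsets $o_{i,l}$ and the bit $v_i^0$. It also has one scratch coordinate and one value coordinate per block, initially zero, and one coordinate that is always zero. Its entries stay bounded by some $A=O(H)$ with $A\ge H$.

After normalization, subtract the always-zero coordinate from the others and multiply by $R$. This linear map returns $\lambda_iy_i$, where $\lambda_i=(1+\sigma_i^2)^{-1/2}\in[1-\eta,1]$ and $\eta:=A^2/R^2$. Choose $R\le\polylog(n)$ with $\eta\le1/(100A\ell)$, and put $\beta:=\log^2n$.

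Suppose the values $v_j^{l-1}$ are stored with negligible error. Head $h$ of block $l$ uses the score and the value
\[
\beta\big(\lambda_i\lambda_j\langle\alpha_{i,l,h},\alpha_j\rangle+\lambda_jv_j^{l-1}/2\big)\qquad\text{and}\qquad\lambda_jv_j^{l-1}.
\]
If all $\lambda$ were $1$, the matching positions of largest value would lead all others by at least $\beta$. The actual scores differ from these by at most $\beta/4$. So the other positions receive negligible weight, and the head returns the required maximum with error at most $2\eta$. The sum of the heads is written to the scratch coordinate.

The MLP reads the scratch coordinate plus $o_{i,l}$, and obtains a number within $1/8$ of the correct integer. Take the piecewise linear function that equals $f(m)$ on $[m-\frac14,m+\frac14]$ for each relevant integer $m$. It is a constant plus a combination of $O(H)$ ReLUs, with coefficients $O(1)$ and kinks at the points $m\pm\frac14$. Replace each $\mathrm{ReLU}(u)$ by $\mathrm{GELU}(\beta u)/\beta$. Since $|u|\ge1/8$, the change is negligible. Hence $v_i^l$ is stored with a negligible error that does not depend on earlier errors.

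The two logits are $\pm\beta\lambda_iv_i^L$, which gives the stated law. The model is tame by Remark~\ref{rem:auto}.
\end{proof}

The next construction spends one position per wire, an idea used for padded Transformers in \cite{lk25,ms25}.

\begin{lemma}[Circuits inside VAR]\label{lem:converse}
For every polynomial-size circuit or threshold circuit of depth $D\ge1$, there are $S\le\poly(n)$ and $D'=O(D)$ with the following properties. Consider a nondecreasing schedule with $\poly(n)$ positions, and call a scale $k\ge2$ large if $n_k\ge S$.
\begin{itemize}
\item Part 1. Let $L\le\polylog(n)$. If there are at least $D'/L$ large scales, a tame model with $L$ blocks and $\tau=1$ evaluates the circuit with negligible error.
\item Part 2. If there are at least $D'$ large scales, a tame model with one block and $\tau=1/(nS)$ evaluates the threshold circuit with negligible error.
\end{itemize}
\end{lemma}
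\begin{proof}
For Part 1, rewrite the circuit with NOR gates only, so that each input $x_i$ feeds only a gate $g_i=\neg x_i$. Attach a wire from the output gate to a dummy target. Let $D'$ be the new depth and $S$ the number of wires.

Give each wire that leaves a gate a position in every large scale. Choose these so that its position in one scale is the parent of its position in the next. In scale $k$, the wire $u\to w$ has address $(k,w)$. Its query is $(k,u)$, unless $u=g_i$, in which case it is the address of prompt position $i$. It uses $H=1$ and $f(\pm1)=\mp1$. Every other position has a private address and copies its own value.

Each block now replaces the value of a wire by the NOR of the wires entering its source. The tokens carry these values to the next scale. By induction, after $t$ blocks in total, all wires leaving gates of depth at most $t$ are correct. Lemma~\ref{lem:program} gives the model.

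For Part 2, rewrite the circuit with negated majority gates of odd fan-in. We allow parallel wires and one constant input $+1$, which is read from a position in scale $1$. Use the same layout, with one block whose MLP is zero. The input vector of a position holds its address, its query, its bit, the negatives of all these, and two zero coordinates. All input vectors have mean zero and the same norm, so $\LN$ multiplies them by one common factor.

We can therefore realize the score $\log^2n\cdot\langle\text{query},\text{address}\rangle$ and the value $-v_j^0$ exactly. Up to negligible error, the head returns minus the mean of the incoming wires, and writes it to one of the zero coordinates. This number has the correct sign and absolute value at least $1/S$. After the final $\LN$, the difference of the two formerly zero coordinates is this number times a factor in $[1/2,1]$. Use this difference and its negative as the logits. At $\tau=1/(nS)$, the wrong token has probability $e^{-\Omega(n)}$.
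\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Exact circuit complexity of the VAR model]\label{thm:main}
Let $1\le K\le\poly(n)$ and $1\le L\le\polylog(n)$.
\begin{itemize}
\item Part 1. Tame VAR models with $O(K)$ scales, depth $O(L)$ and $\tau\ge1/\polylog(n)$ decide exactly the languages in $\AC[KL]$.
\item Part 2. Tame VAR models with $O(K)$ scales, depth $O(1)$ and $\tau\ge1/\poly(n)$ decide exactly the languages in $\TC[K]$.
\item Part 3. Tame VAR models with the doubling schedule and depth $O(1)$ decide exactly $\AC^1$ when $\tau\ge1/\polylog(n)$ is required, and exactly $\TC^1$ when $\tau\ge1/\poly(n)$ is allowed.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:sample} gives a randomized circuit or threshold circuit of the stated depth that is correct with probability at least $0.65$. Run $O(n)$ copies, and fix their random bits so that at least $60\%$ are correct on every prompt. Lemma~\ref{lem:sum} then recovers the answer in constant depth. A doubling schedule of polynomial size has $O(\log n)$ scales. This proves all upper bounds.

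For the converses in Parts 1 and 2, apply Lemma~\ref{lem:converse} to the schedule $(S,\dots,S)$. For Part 3, we have $D'=O(\log n)$. The doubling schedule with $\lceil\log_4S\rceil+D'+1$ scales has at least $D'$ large scales and $\poly(n)$ positions.
\end{proof}

For example, at temperature $1$, parity needs $KL=\Theta(\log n/\log\log n)$, by Part 1 and the tight depth bound for parity \cite{has86}. At temperature $1/\poly(n)$, one block and $O(1)$ scales suffice.

\section{Limitation of Next-Scale Prediction}\label{sec:sep}
No explicit superpolynomial lower bounds are known for $\AC^1$, so Theorem~\ref{thm:main} alone gives no limitation for logarithmically many scales. For image generation, the shape of the schedule supplies the missing step. The early scales hold few tokens, and the remaining scales form a shallow circuit. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} constructs the images, and Section~\ref{sec:sepmain} states the separation.

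In this section there is no prompt, and the image is $Y\in\R^n$. Fix constants $\theta,\delta\in(0,1)$.

\begin{definition}[Pyramids, codes and distance]
A schedule is \emph{pyramidal} if $n_k\le\theta^{K-k}n$ for all $k$. A set $\cC\subseteq\{0,1\}^n$ is a \emph{$\delta$-good code} if $|\cC|\ge2^{\delta n}$ and any two members differ in at least $\delta n$ pixels. We write $\mathsf W(Y,\cC)$ for the infimum of $\E\|Y-c\|_1/n$ over all couplings of $Y$ with a uniform $c\in\cC$.
\end{definition}

Thus $\mathsf W$ is the Wasserstein distance per pixel. The doubling schedule with $n_K\le n$ is pyramidal for $\theta=1/4$.

\subsection{Generating Codes with a Pyramid}\label{sec:lower}
The following lemma says that almost all valid outputs of a shallow pyramid come from a small part of the code.

\begin{lemma}[Few modes or invalid images]\label{lem:collapse}
There is an absolute constant $c_0>0$ with the following property. Let $\cC$ be a $\delta$-good code. Consider a $\Lambda$-bounded VAR model with a pyramidal schedule, depth $L$, size at most $2^\Lambda$, and $\tau\ge1/\Lambda$. Let $j\ge1$ be an integer with $jL\log\Lambda\le c_0\log n$. Then there is a set $\cH\subseteq\cC$ with
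\[
\log|\cH|\le\sqrt n+\frac{\theta^j}{1-\theta}\,n\log V
\]
such that $\Pr\big[\,\|Y-c\|_1\le\delta n/16\text{ for some }c\in\cC\setminus\cH\,\big]=O(n^{-1/16})$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the tokens of the first $K-j$ scales, which is empty if $K\le j$. It has at most $\theta^jn/(1-\theta)$ tokens. Fix a value of $\sigma$.

Put $N:=\lceil2^\Lambda\rceil\ge n$. The model has size at most $N$, and $L$, $\Lambda$ and $1/\tau$ are at most $\log N$. So we may apply the results of Section~\ref{sec:complexity} with $N$ in place of $n$, and all hidden constants are absolute. By Theorem~\ref{thm:sample}, sample the remaining scales with error at most $1/n$. By Lemma~\ref{lem:soft} and Theorem~\ref{thm:pipe}, compute each pixel with error at most $1/4$, and compare it with $1/2$.

The result is a circuit $F$ from random bits $r$ to $\{0,1\}^n$, of size $2^{O(\Lambda)}$ and depth $O(jL)$. If $F(r)_i\ne c_i$, then the underlying pixel satisfies $|Y_i-c_i|\ge1/4$. Hence $\|Y-c\|_1\le\delta n/16$ implies that $r$ lies in
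\[
A_c:=\{r:\|F(r)-c\|_1\le\delta n/4\}.
\]
The sets $A_c$ for $c\in\cC$ are disjoint. Let $\cH_\sigma:=\{c\in\cC:\Pr[r\in A_c]>2^{-\sqrt n}\}$, which has at most $2^{\sqrt n}$ members. Let $A$ be the union of the $A_c$ over $c\in\cC\setminus\cH_\sigma$.

Obtain $r'$ by flipping each bit of $r$ with probability $\epsilon:=n^{-1/4}$. If $r,r'\in A$, there are two cases. In the first, they lie in the same $A_c$. By Part 1 of Lemma~\ref{lem:noise}, this has probability at most
\[
\sum_{c\notin\cH_\sigma}\Pr[r\in A_c]^{1+\epsilon}\le2^{-n^{1/4}}.
\]
In the second, $F(r)$ and $F(r')$ differ in at least $\delta n/2$ places. By Part 2 of Lemma~\ref{lem:noise}, each output bit changes with probability at most $\epsilon\Lambda^{O(jL)}$, which is at most $n^{-1/8}$ for small $c_0$. By Markov's inequality, this case has probability at most $2n^{-1/8}/\delta$. Therefore
\[
\Pr[r\in A]^2\le\Pr[r,r'\in A]=O(n^{-1/8}).
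\]
Let $\cH$ be the union of the sets $\cH_\sigma$. It has the stated size. Averaging over $\sigma$ and adding the sampling error proves the probability bound.
\end{proof}

\subsection{Generating Codes in Other Ways}\label{sec:upper}
Spielman \cite{spi96} constructed explicit linear codes of constant rate and constant relative distance, for infinitely many message lengths $m$. They are encoded by circuits of $O(m)$ two-input XOR gates and depth $O(\log m)$.

From such an encoder we form an image. List the $m$ message bits, one zero, and then the values of all gates in topological order. Pad with zeros to a length $n=O(m)$ that is a power of four and at least $4m$. Let $\cC_n$ be the set of these images. Each image contains the codeword of its message. So $\cC_n$ is a $\delta$-good code for some constant $\delta>0$.

\begin{lemma}[Three generators for $\cC_n$]\label{lem:gen}
In each of the following settings, a tame model with $V=2$ and $\tau=1$ generates the uniform distribution on $\cC_n$ with negligible total variation error.
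\begin{itemize}
\item Part 1. The next-token schedule with $n$ tokens, and depth $1$.
\item Part 2. The schedule $(n,\dots,n)$ with $O(\log n/\log\log n)$ scales, and depth $1$.
\item Part 3. The doubling schedule with $n_K=n$, and depth $O(\log n/\log\log n)$.
\end{itemize}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:program} with distinct addresses. The decoder is the affine map $z\mapsto(1+z)/2$ on the last $n$ tokens. The list of functions consists of the constants $0$ and $-1$, the sign, and the parity of the number of heads that return $+1$. The last is a function of the sum of the heads. A position copies a value by pointing all heads at it and taking the sign.

For Part 1, message positions use the constant $0$, and zero positions use the constant $-1$. Token $i'$ is the input of position $i'+1$, which is visible from every position $i>i'$. So a gate position can read its two arguments with two heads and emit their parity.

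For the other parts, cut the encoder into $O(\log n/\log\log n)$ slices of depth at most $\log\log n$. Each gate is the parity of at most $\log n$ bits that are message bits or gates of earlier slices. Let position $i$ of a scale be responsible for pixel $i$. One block with $\lceil\log n\rceil$ heads evaluates one slice. Unused heads point at the zero pixel, and positions outside the slice copy themselves.

For Part 2, the first scale emits fair bits at the message positions and $-1$ elsewhere. Each later scale evaluates one slice.

For Part 3, scale $K-1$ emits $n/4\ge m$ fair bits. In scale $K$, the first block copies $m$ of them, from positions with distinct parents, to the message positions. It sets all other positions to $-1$. Each later block evaluates one slice.
\end{proof}

\subsection{Main Result}\label{sec:sepmain}

\begin{theorem}[Next-scale versus next-token prediction]\label{thm:sep}
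For all $\theta,\delta\in(0,1)$ there is $c_1>0$ such that the following holds for large $n$. Let $\cC\subseteq\{0,1\}^n$ be a $\delta$-good code. Consider a $\Lambda$-bounded VAR model with a pyramidal schedule, depth $L$, codebook size $V$, size at most $2^\Lambda$, and $\tau\ge1/\Lambda$. If $\mathsf W(Y,\cC)\le\delta/20$, then
\begin{equation}\label{eq:tradeoff}
L\cdot\log\Lambda\cdot\log\log(4V)\ \ge\ c_1\log n .
\end{equation}
In particular, the following hold for generating $\cC_n$ to this accuracy with $V=O(1)$ and $\tau=1$.
\begin{itemize}
\item Tame next-token models need only depth $1$.
\item Tame models with a pyramidal schedule need depth $\Omega(\log n/\log\log n)$, and the doubling schedule attains this bound.
\item Polynomial-size models of constant depth with a pyramidal schedule need $\Lambda\ge n^{\Omega(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $j\ge1$ be the least integer with $\theta^j\log V/(1-\theta)\le\delta/3$. Then $j=O(\log\log(4V))$. Suppose that \eqref{eq:tradeoff} fails. For small $c_1$, Lemma~\ref{lem:collapse} applies and gives a set $\cH$ with $|\cH|\le2^{\delta n/2}$. In any coupling of $Y$ with a uniform $c\in\cC$,
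\[
\Pr[\|Y-c\|_1\le\delta n/16]\le\Pr[c\in\cH]+O(n^{-1/16})\le2^{-\delta n/2}+O(n^{-1/16}).
\]
Hence $\mathsf W(Y,\cC)\ge(1-o(1))\delta/16>\delta/20$, a contradiction.

For a model of polynomial size, the condition on the size holds after increasing $\Lambda$ by $O(\log n)$. The three items now follow from \eqref{eq:tradeoff} and Lemma~\ref{lem:gen}.
\end{proof}

A larger codebook does not remove the separation. For $V\le\poly(n)$, inequality \eqref{eq:tradeoff} still forces tame pyramidal models to have depth $\Omega(\log n/(\log\log n)^2)$.

\section{Conclusion}\label{sec:conclusion}
At ordinary temperatures, tame VAR models with $K$ scales and depth $L$ are equivalent to AND/OR circuits of depth $O(KL)$. Exact averaging does not give them threshold gates, while a very low sampling temperature does. Under a geometric schedule, the scales that hold most of the tokens are too few to impose the global constraints of a good code. This separates next-scale from next-token prediction, and the depth bound is tight for fixed codebook size.

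Our upper bounds are non-uniform and assume bounded norms, so they do not replace the uniform bound of \cite{kll+25} for unrestricted weights. The sampler uses analytic activations and the full softmax distribution. We have not proved the separation for ReLU networks or for top-$k$ truncation, and both cases remain open.

\begin{thebibliography}{SMCS26}
\small
\bibitem[AB84]{ab84} M.~Ajtai and M.~Ben-Or. A theorem on probabilistic constant depth computations. STOC, 1984.
\bibitem[Bop97]{bop97} R.~Boppana. The average sensitivity of bounded-depth circuits. Information Processing Letters, 1997.
\bibitem[Chi24]{chi24} D.~Chiang. Transformers in uniform $\TC^0$. arXiv:2409.13629, 2024.
\bibitem[CLL+25]{cll+25} Y.~Chen, X.~Li, Y.~Liang, Z.~Shi, and Z.~Song. Universal approximation of visual autoregressive transformers. arXiv:2502.06167, 2025.
\bibitem[CPW24]{cpw24} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
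\bibitem[CW24]{cw24} K.~Cheng and Y.~Wang. $\mathsf{BPL}\subseteq\mathsf L$-$\AC^1$. CCC, 2024.
\bibitem[DHKN17]{dhkn17} S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
\bibitem[HAB02]{hab02} W.~Hesse, E.~Allender, and D.~A.~M.~Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. JCSS, 2002.
\bibitem[Hah20]{hah20} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
\bibitem[H{\aa}s86]{has86} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. STOC, 1986.
\bibitem[JHC25]{jhc25} H.~Jiang, N.~Haghtalab, and L.~Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.
\bibitem[KLL+25a]{kll+25} Y.~Ke, X.~Li, Y.~Liang, Z.~Shi, and Z.~Song. Circuit complexity bounds for visual autoregressive model. arXiv:2501.04299, 2025.
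\bibitem[KLL+25b]{kll+25b} Y.~Ke, X.~Li, Y.~Liang, Z.~Sha, Z.~Shi, and Z.~Song. On computational limits and provably efficient criteria of visual autoregressive models: A fine-grained complexity analysis. arXiv:2501.04377, 2025.
\bibitem[LBKO26]{lbko26} M.~Li, S.~A.~Baumann, F.~Krause, and B.~Ommer. Logit Refiner: Improving visual autoregressive models via intra-scale dependency modeling. arXiv:2609.11804, 2026.
\bibitem[LK25]{lk25} C.~London and V.~Kanade. Pause tokens strictly increase the expressivity of constant-depth Transformers. arXiv:2505.21024, 2025.
\bibitem[LLZM24]{llzm24} Z.~Li, H.~Liu, D.~Zhou, and T.~Ma. Chain of thought empowers Transformers to solve inherently serial problems. ICLR, 2024.
\bibitem[LV11]{lv11} S.~Lovett and E.~Viola. Bounded-depth circuits cannot sample good codes. CCC, 2011.
\bibitem[MS23]{ms23} W.~Merrill and A.~Sabharwal. The parallelism tradeoff: Limitations of log-precision Transformers. TACL, 2023.
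\bibitem[MS25]{ms25} W.~Merrill and A.~Sabharwal. Exact expressive power of Transformers with padding. arXiv:2505.18948, 2025.
\bibitem[NP05]{np05} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. Annals of Applied Probability, 2005.
\bibitem[O'D14]{od14} R.~O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.
\bibitem[SMCS26]{smcs26} A.~Svete, W.~Merrill, R.~Cotterell, and A.~Sabharwal. Revisiting padded Transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523, 2026.
\bibitem[Spi96]{spi96} D.~Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Transactions on Information Theory, 1996.
\bibitem[Sto83]{sto83} L.~Stockmeyer. The complexity of approximate counting. STOC, 1983.
\bibitem[TE77]{te77} K.~Trivedi and M.~Ercegovac. On-line algorithms for division and multiplication. IEEE Transactions on Computers, 1977.
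\bibitem[TJY+24]{tjy+24} K.~Tian, Y.~Jiang, Z.~Yuan, B.~Peng, and L.~Wang. Visual autoregressive modeling: Scalable image generation via next-scale prediction. NeurIPS, 2024.
\end{thebibliography}

\end{document}
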